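# A Short Proof for Small One-Exact Approximate Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bökler, Chimani, and Jasper (ESA 2026) compute one-exact approximate Pareto sets from an oracle that loses nothing in the first objective but may exceed its budgets in the others. Consider a biobjective minimization problem with objective values in $[2^{-M},2^M]$ and an oracle that exceeds its budget by a factor of at most $\beta\ge1$. For any $\varepsilon>0$, their main theorem provides a $(1,(1+\varepsilon)\beta)$-Pareto set at most $2\lceil\log_{1+\varepsilon}\beta\rceil+2$ times as large as a smallest one, using $\mathcal O(M/\log(1+\varepsilon))$ oracle calls.

We obtain every guarantee of that theorem from one short lemma about a simpler algorithm: query a fixed geometric grid of budgets in increasing order, and keep an answer whenever it improves the first objective. The proof gives the slightly sharper ratio $\lceil2\log_{1+\varepsilon}\beta\rceil+2$. It also covers the original adaptive algorithm, whose deletion test needs a small repair for one of the size bounds. Finally, we show that no deterministic algorithm that accesses the instance only through the oracle can improve our ratio by more than an additive $1$.

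**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** multiobjective optimization, one-exact Pareto sets, relative size guarantees

## 1 Introduction

A problem with several objectives can have exponentially many optimal trade-offs. One therefore looks for an *approximate Pareto set*, which matches every feasible solution up to a prescribed factor in each objective. Such a set is *one-exact* if the factor for the first objective is $1$. Since someone has to inspect its members, the set should also be small, ideally not much larger than the smallest set of the same quality.

Papadimitriou and Yannakakis [5] construct polynomially sized approximate Pareto sets by calling an oracle on a geometric grid. For two objectives, Vassilvitskii and Yannakakis [6] come within a factor $3$ of the minimum size, and Diakonikolas and Yannakakis [3] reach a factor $2$ with a stronger oracle. Herzel et al. [4] develop the corresponding theory for one-exact sets. They generalize a grid method that Angel et al. [1] use for scheduling, and they give an adaptive biobjective algorithm with size ratio $2$. These general frameworks assume that the oracle can be made arbitrarily accurate.

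Bökler, Chimani, and Jasper [2] drop this assumption, and can thereby handle **APX**-hard auxiliary problems. For $d$ objectives and oracle accuracies $\beta_2,\dots,\beta_d$, they obtain a $(1,(1+\varepsilon)\beta_2,\dots,(1+\varepsilon)\beta_d)$-Pareto set from a grid [2, Thm. 6]. Their main theorem [2, Thm. 15] adds, for $d=2$ and $\beta=\beta_2$, the size ratio $2\lceil\log_{1+\varepsilon}\beta\rceil+2$. For this they switch to adaptive budgets and a stack from which solutions can be deleted. The analysis consists of an observation and five lemmas. It follows deleted solutions to their replacements, bounds the number of iterations, separates the output in the second objective, and derives a solution-free region for each output point before counting.

**Contribution.** We show that the fixed grid suffices if we keep only the running minima of the first objective. The whole analysis is Lemma 3: every feasible solution is approximated by at least one output solution, and approximates at most $\lceil2\log_{1+\varepsilon}\beta\rceil+2$ of them. Both claims follow by looking at the iteration in which the budget first admits that solution. The simplification comes from counting *budgets* instead of objective values. The budgets are ordered and geometrically spaced by construction, so we need no structural lemmas about the output, and nothing is ever deleted.

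The resulting Theorem 4 has all guarantees of [2, Thm. 15] under the same assumptions, and its proof uses no external results. The same proof applies to the adaptive algorithm of [2] with a repaired deletion test (Corollary 5). Appendix A shows that the test as printed can violate the bound $|\mathcal P|\le|f_1(X)|$ on the output $\mathcal P$, and proves the other guarantees for it. Separately, Theorem 6 determines the best size ratio of deterministic oracle algorithms up to an additive $1$. The bounds in [2] are asymptotically a factor $2$ apart.

Several ingredients are not ours. The closest precedent for the algorithm is a remark of Herzel et al. [4, Sec. 5 of the arXiv version]. They state, without proof, that their grid algorithm followed by the removal of dominated solutions has size ratio $4$ or $3$ for suitably chosen oracle accuracies. We use a different filter and allow any accuracy; for their parameters, our formula also gives $4$ and $3$. Bounding the number of output solutions that one solution can approximate, within a range of ratio $((1+\varepsilon)\beta)^2$, is the counting principle of [2, Lem. 14].

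## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$. An instance $(X,\boldsymbol f)$ consists of a set $X$ of feasible solutions and a fixed number $d$ of objectives $f_1,\dots,f_d\colon X\to\mathbb Q_{>0}$, all to be minimized. A maximization objective is handled by taking its reciprocal. As in [2], the objectives are polynomial-time computable, and we know an integer $M$, polynomial in the input size, such that all objective values lie in $[2^{-M},2^M]$.

A solution $x$ *$\boldsymbol\mu$-approximates* a solution $z$ if $f_i(x)\le\mu_if_i(z)$ for all $i\in[d]$. A subset of $X$ is a *$\boldsymbol\mu$-Pareto set* if each $z\in X$ is $\boldsymbol\mu$-approximated by one of its members.

Given a rational $\varepsilon>0$, let $q:=1+\varepsilon$ and define the *grid*
$$n:=\left\lfloor\frac{2M}{\log_2q}\right\rfloor+1,\qquad b_j:=2^Mq^{\,j-n}\quad(0\le j\le n).$$
Since $b_0<2^{-M}$ and $b_n=2^M$, each objective value lies in $(b_{j-1},b_j]$ for exactly one $j\in[n]$. Following [2], we suppress the additive constant and write $n\in\mathcal O(M/\log(1+\varepsilon))$.

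## 3 Frameworks on a Fixed Grid

We use the oracle of [2, Def. 3]. The convention $f_1(\mathrm{NO}):=\infty$ lets us treat its two kinds of answers together.

▶ **Definition 1** ($\boldsymbol\beta$-RelaxedDualRestrict). *Let $\beta_2,\dots,\beta_d\ge1$ be accuracies, which may depend on the instance. Given budgets $c_2,\dots,c_d>0$, the oracle returns some $x\in X\cup\{\mathrm{NO}\}$ such that*

- **(O1)** *$f_1(x)\le f_1(z)$ for every $z\in X$ that satisfies $f_i(z)\le c_i$ for all $i\ge2$;*
- **(O2)** *if $x\ne\mathrm{NO}$, then $f_i(x)\le\beta_ic_i$ for all $i\ge2$.*

By (O1), NO is permitted only if no solution meets the budgets. We assume no consistency between the answers to different calls.

### 3.1 Multiobjective Problems

For completeness, we first give the known grid argument for $d$ objectives [2, 4]. The biobjective proof does not depend on it.

▶ **Theorem 2** (cf. [2, Thm. 6]). *Call the oracle of Definition 1 on every budget vector in $\{b_1,\dots,b_n\}^{d-1}$. The returned solutions form a $(1,(1+\varepsilon)\beta_2,\dots,(1+\varepsilon)\beta_d)$-Pareto set. Its size and the number of calls are at most $n^{d-1}\in\mathcal O((M/\log(1+\varepsilon))^{d-1})$.*

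**Proof.** Given $z\in X$, round each $f_i(z)$ with $i\ge2$ up to the nearest grid value $c_i<qf_i(z)$. The answer $x$ to these budgets has $f_1(x)\le f_1(z)$ by (O1), and $f_i(x)\le\beta_ic_i<q\beta_if_i(z)$ for $i\ge2$ by (O2). ◀

### 3.2 Biobjective Problems

Now let $d=2$, and set
$$\beta:=\beta_2,\qquad\alpha:=q\beta,\qquad K:=\lceil2\log_q\alpha\rceil=\lceil2\log_q\beta\rceil+2.$$
From here on, *approximates* means $(1,\alpha)$-approximates, and $\mathcal P^{\min}$ is a smallest $(1,\alpha)$-Pareto set. Algorithm 1 makes the calls of Theorem 2 and keeps the running minima of $f_1$.

> **Algorithm 1** Running minima on the grid.
>
> 1. $\mathcal P\leftarrow\emptyset$, $t\leftarrow\infty$
> 2. **for** $j=1,\dots,n$ **do**
> 3. &emsp; $x_j\leftarrow$ the oracle's answer for budget $b_j$
> 4. &emsp; **if** $f_1(x_j)<t$ **then** add $x_j$ to $\mathcal P$ and set $t\leftarrow f_1(x_j)$
> 5. **return** $\mathcal P$

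For all $i\in[n]$, the choice of the grid and (O2) give
$$b_i\ge q\,b_{i-1},\qquad\text{and}\qquad f_2(x_i)\le\alpha\,b_{i-1}\ \text{ if }x_i\ne\mathrm{NO}.\tag{1}$$

▶ **Lemma 3.** *Every $z\in X$ is approximated by at least one member of $\mathcal P$, and approximates at most $K$ members of $\mathcal P$.*

**Proof.** Choose $j$ with $b_{j-1}<f_2(z)\le b_j$. By (O1), we have $t\le f_1(x_j)\le f_1(z)$ at the end of iteration $j$.

This value of $t$ is $f_1(x_i)$ for a member $x_i$ added in some iteration $i\le j$. By (1), $f_2(x_i)\le\alpha b_{j-1}<\alpha f_2(z)$. Thus $x_i$ approximates $z$.

For the second claim, let $z$ approximate a member $x_i$ added in iteration $i$. Members added after iteration $j$ have $f_1$-value below $f_1(z)$, so $i\le j$. By (1),
$$q^{\,j-i}\,b_{i-1}\le b_{j-1}<f_2(z)\le\alpha f_2(x_i)\le\alpha^2\,b_{i-1}.\tag{2}$$
Hence $0\le j-i<2\log_q\alpha$, which leaves at most $K$ choices for $i$. ◀

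▶ **Theorem 4** (cf. [2, Thm. 15]). *Let $\varepsilon>0$, and let $(X,\boldsymbol f)$ be a biobjective minimization instance with values in $[2^{-M},2^M]$ and a $\beta$-RelaxedDualRestrict oracle. Algorithm 1 returns a $(1,(1+\varepsilon)\beta)$-Pareto set $\mathcal P$ with $|\mathcal P|\in\mathcal O(M/\log(1+\varepsilon))$, $|\mathcal P|\le|f_1(X)|$, and*
$$|\mathcal P|\le\big(\lceil2\log_{1+\varepsilon}\beta\rceil+2\big)\,|\mathcal P^{\min}|\le\big(2\lceil\log_{1+\varepsilon}\beta\rceil+2\big)\,|\mathcal P^{\min}|.$$
*It makes $\mathcal O(M/\log(1+\varepsilon))$ oracle calls, with one evaluation of $f_1$ and $\mathcal O(1)$ arithmetic operations per call.*

**Proof.** By Lemma 3, $\mathcal P$ is a $(1,\alpha)$-Pareto set. Every member of $\mathcal P$ is approximated by some $z\in\mathcal P^{\min}$, and by Lemma 3 each $z$ accounts for at most $K$ members. So $|\mathcal P|\le K|\mathcal P^{\min}|$. Each of the $n$ iterations makes one call and adds at most one solution, and the added solutions have strictly decreasing $f_1$-values. This gives the remaining bounds. ◀

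This completes the proof of the main theorem. The budgets have encoding length polynomial in $M$, $n$, and the encoding length of $\varepsilon$, so an (expected) polynomial-time oracle yields an (expected) polynomial-time algorithm. Algorithm 1 neither evaluates $f_2$ nor needs to know $\beta$.

**Adaptive Budgets.** Algorithm 2 of [2] starts with the budget $2^M$, follows each answer $x$ with the budget $f_2(x)/\alpha$, and stops at the first NO. Budgets below $2^{-M}$ are answered NO by convention. Each returned solution $x$ is pushed onto a stack. Just before that, the top entry is popped if its $f_1$-value equals $f_1(x)$. We define the *repaired test* to pop entries as long as the top entry has $f_1$-value *at least* $f_1(x)$.

▶ **Corollary 5.** *With the repaired test, the adaptive algorithm returns a $(1,\alpha)$-Pareto set that satisfies all size bounds of Theorem 4, using at most $n+1$ oracle calls.*

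**Proof.** By (O2), each budget is at most $\beta/\alpha=1/q$ times the preceding one, so there are at most $n+1$ calls. Rename the budgets $b_0<\dots<b_m=2^M$ in reverse order of use, with answers $x_0=\mathrm{NO},x_1,\dots,x_m$. Then (1) holds, and (O1) for $x_0$ places all $f_2$-values in $(b_0,b_m]$. The proof of Lemma 3 uses nothing else about the budgets.

The stack is always strictly increasing in $f_1$ from bottom to top. Hence $x_i$ survives exactly if $f_1(x_i)<f_1(x_h)$ for all $h<i$. These are the solutions that Algorithm 1 keeps on the same budgets and answers. ◀

**Tightness.** The ratio $K$ is almost optimal. To show this, we combine the two-row instance of [2, Thm. 16] with the technique of indistinguishable instances from [3, 6]. An *oracle algorithm* is given $\varepsilon$, $\beta$, and $M$. It learns about the instance only from the oracle's answers and their objective values, and it outputs only solutions that the oracle has returned.

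▶ **Theorem 6.** *Fix rationals $\varepsilon>0$ and $\beta\ge1$. Suppose a deterministic oracle algorithm returns a $(1,\alpha)$-Pareto set $\mathcal P$ for every biobjective instance and every $\beta$-RelaxedDualRestrict oracle. Then, for some instance and oracle, $|\mathcal P^{\min}|=1$ and $|\mathcal P|\ge K-1$.*

**Proof.** Let $k:=K-1\ge1$. As $k<2\log_q\alpha$, we have $q^{k-1}<\alpha\beta$. Choose a rational $r>q$ with $r^{k-1}\le\alpha\beta$. For $i\in[k]$, introduce solutions $u_i$ and $v_i$ with
$$\boldsymbol f(u_i)=(k+1-i,\ \beta r^i),\qquad\boldsymbol f(v_i)=(k+1-i,\ r^i).$$
Let $X$ consist of all $2k$ solutions, let $X':=\{u_1,\dots,u_k,v_k\}$, and use the same sufficiently large $M$ for both. On a budget $c<r$, the oracle answers NO. Otherwise, it returns $u_i$ for the largest $i\in[k]$ with $r^i\le c$. This is valid for both instances, since $f_2(u_i)\le\beta c$ and every solution within the budget has index at most $i$. The algorithm therefore returns the same set $\mathcal P\subseteq\{u_1,\dots,u_k\}$ on both.

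If $u_j$ approximates $v_i$, then $j\ge i$ by the first objective and $r^{j-i}\le q$ by the second, so $j=i$. Correctness on $X$ thus forces $|\mathcal P|=k$. In $X'$, however, $v_k$ approximates every solution: it minimizes $f_1$, and $f_2(v_k)=r^k\le\alpha\beta r\le\alpha f_2(u_i)$ for all $i$. ◀

## A The Deletion Test as Printed (cf. Corollary 5)

Definition 1 allows a smaller budget to produce a strictly better $f_1$-value. The equality test in Algorithm 2 of [2] does not account for this.

▶ **Example 7.** Let $\varepsilon=1$ and $\beta=4$, so $\alpha=8$. Let $X$ consist of four solutions with the points $(1,64)$, $(2,32)$, $(1,16)$, and $(2,1)$. The oracle may return them in this order for the successive budgets $2^M,8,4,2$, and then NO for $1/8$. The printed test pops nothing, so $|\mathcal P|=4>2=|f_1(X)|$. Moreover, $(2,1)$ lies in the region that [2, Lem. 13] claims to be empty for the output point $(2,32)$. ◇

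All other claims of [2, Thm. 15] hold for the printed algorithm, again by (2).

▶ **Proposition 8.** *With the printed test, the adaptive algorithm makes at most $n+1$ oracle calls and returns a $(1,\alpha)$-Pareto set of size at most $\min\{n,K|\mathcal P^{\min}|\}$.*

**Proof.** The test does not affect the calls, so we keep the notation from the proof of Corollary 5. The output consists of those $x_i$, $i\in[m]$, with $f_1(x_i)\ne f_1(x_{i-1})$. It has at most $m\le n$ members. It contains the output under the repaired test and is therefore a $(1,\alpha)$-Pareto set.

For each such index $i$, let $y$ be whichever of $x_{i-1}$ and $x_i$ has the smaller $f_1$-value. Then $y\in X$, and $f_2(y)\le\alpha b_{i-1}$ by (O2) or (1), respectively. Charge $i$ to some $z\in\mathcal P^{\min}$ that approximates $y$, and choose $j$ with $b_{j-1}<f_2(z)\le b_j$. Since $f_1(z)<\max\{f_1(x_{i-1}),f_1(x_i)\}$, (O1) forces $f_2(z)>b_{i-1}$, so $i\le j$. Now (2) holds with $y$ in place of $x_i$. Hence each $z$ is charged at most $K$ times. ◀
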